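# A Strong Exact Formulation of Nearly Linear Size for the Unrelated Parallel Machine Total Weighted Completion Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bülbül and Şen proved that a preemptive transportation model is an exact mixed integer linear formulation for minimizing the total weighted completion time of $n$ jobs on $m$ unrelated machines. Their model has pseudo-polynomial size, and its linear programming (LP) bound can be close to half of the optimum. For positive integer data and any $\varepsilon\in(0,1)$, we construct an exact formulation with the same $nm$ binary variables and size $O(mnL^8/\sqrt{\varepsilon})$, where $L$ is logarithmic in $n$, $1/\varepsilon$, and the largest number in the input. Its relaxation charges every fractional assignment at least the transportation cost of their model, and at least $1-\varepsilon$ times its cost in the configuration LP. The exponent $1/2$ of $1/\varepsilon$ is best possible. For every $\delta>0$ and all small $\varepsilon$, there is an instance with two identical machines and at most $\varepsilon^{-\delta}$ jobs on which any linear model that has the $1-\varepsilon$ guarantee and retains all optimal assignments needs at least $\varepsilon^{-1/2+\delta}$ inequalities.

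**Keywords:** unrelated parallel machines; weighted completion time; extended formulation; configuration LP; convex envelope; extension complexity.

---

## 1. Introduction

This paper shows that an exact formulation for the total weighted completion time on unrelated parallel machines can be both small and strong. Both properties matter in branch-and-bound. The size of a formulation governs the work at each node, and the strength of its relaxation governs the number of nodes. The classical formulations of this problem obtain one property at the expense of the other.

In the problem *Rm-TWCT*, each of $n$ jobs is processed without interruption on one of $m$ machines. Job $j$ has weight $w_j$ and takes $p_{jk}$ time units on machine $k$. These numbers are positive integers with maxima $w_{\max}$ and $p_{\max}$. All jobs are available at time zero, each machine handles one job at a time, and the objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. We allow $m$ to be part of the input. The problem is $\mathcal{NP}$-hard already for two identical machines (Bruno et al., 1974).

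Once the jobs are assigned, each machine is sequenced optimally by the weighted shortest processing time (WSPT) rule (Smith, 1956). The cost of machine $k$ is therefore a function $f_k$ of the vector $y_k\in\{0,1\}^n$ that indicates its jobs. No convex function that agrees with $f_k$ at the binary points can exceed the convex envelope $\check f_k$ of $f_k$. The sum $\sum_k\check f_k(y_k)$ is thus the best bound available from convex models that treat the machines separately. We call it the *configuration bound*, because its minimum over all fractional assignments is the value of the configuration LP.

Our starting point is the formulation (**TR**−**A**) of Bülbül and Şen (2017), which prices the jobs on each machine through a transportation problem. Their Theorem 2.1 states that this formulation is exact although only the assignment variables are integer. Its size grows linearly with the planning horizon, and its relaxation may be far below the configuration bound. We strengthen the theorem in both respects. For $\varepsilon\in(0,1)$, let

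$$L=\left\lceil\log_2\left(2n\,p_{\max}w_{\max}/\varepsilon\right)\right\rceil\ge2,$$

and let the *size* of a formulation be its total number of variables, constraints, and nonzero coefficients. Theorem 2.1 below gives an exact formulation of size $O(mnL^8/\sqrt\varepsilon)$ with the same binary variables. Its relaxation dominates the transportation cost of (**TR**−**A**) and is within a factor $1-\varepsilon$ of the configuration bound. These guarantees hold at every fractional assignment, so they survive branching on the assignment variables. Theorem 3.1 shows that, among linear models that have the second guarantee and retain all optimal assignments, the exponent of $1/\varepsilon$ cannot be lowered at the price of any polynomial in $n$ and $L$.

The main idea is a change of state variable. The usual dynamic program for one machine records the load of the jobs scheduled so far. Its value functions have kinks, so discretizing the load causes an error proportional to the grid spacing. We instead record the past load minus a multiple of the *future weight*. The resulting recursion has dual solutions with Lipschitz derivatives, and the error becomes quadratic in the spacing. About $1/\sqrt\varepsilon$ grid points then suffice. Two further devices keep the errors from accumulating over the $n$ jobs and allow the multiple to change as the WSPT ratios change.

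We now place these results in the literature. The convex quadratic formulation of Skutella (2001) is compact, but its relaxation is no stronger than that of (**TR**−**A**); see Section 2.1. The set partitioning formulations of Chen and Powell (1999) and van den Akker et al. (1999) are strong but have exponentially many columns. Writing the pricing recursion as a network flow (Martin et al., 1990) attains the configuration bound with $O(n\sum_jp_{jk})$ arcs for machine $k$. Related decision diagram and arc-flow models for identical machines appear in Kowalczyk and Leus (2018) and Kramer et al. (2019). Rounding the loads in this network geometrically, in the manner of classical approximation schemes (Sahni, 1976; Woeginger, 2000), leaves $O(n^2L/\varepsilon)$ arcs per machine. Up to logarithmic factors, our size per machine is the square root of this benchmark.

A second stream of work concerns approximation algorithms. Sviridenko and Wiese (2013) solve the configuration LP within a factor $1+\varepsilon$ in polynomial time. Li (2023) gives an LP whose size is nearly linear in the input and polynomial in $1/\varepsilon$, and this is the closest precedent for our size bound. That LP approximates the time-indexed relaxation, which is never stronger than the configuration LP. Feng et al. (2026) give a convex programming relaxation for uniform WSPT ratios. Li (2025) and Tong and Xu (2026) round the configuration LP within factors $1.36$ and $1.3168$, respectively.

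On the negative side, superpolynomial bounds on extension complexity are known for knapsack and subset sum polytopes (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015) and for makespan scheduling (Tiwary et al., 2019). We know of no earlier result that determines the dependence on $\varepsilon$ for the configuration bound of *Rm-TWCT*.

Section 2 presents the formulation and proves its exactness and strength. Section 3 proves the lower bound, and Section 4 concludes. Two technical proofs are given in the appendices.

## 2. An Exact Formulation of Nearly Linear Size for *Rm-TWCT*

Let $y_{jk}$ indicate that job $j$ is assigned to machine $k$, and let $\eta_k$ represent the cost of that machine. Our formulation is

$$
\begin{aligned}
(\mathbf{EF})\qquad\text{minimize}\quad&\sum_{k=1}^m\eta_k\\
\text{subject to}\quad&\sum_{k=1}^m y_{jk}=1,&&j=1,\dots,n,\\
&(y_k,\eta_k)\text{ satisfies }(\mathbf{TC})\text{ and }(\mathbf{SN}),&&k=1,\dots,m,\\
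&y_{jk}\in\{0,1\},&&j=1,\dots,n,\ k=1,\dots,m.
\end{aligned}
$$

Here (**TC**) and (**SN**) are linear systems with continuous auxiliary variables, built separately for each machine. The system (**TC**) of Section 2.1 is a compressed form of the transportation problem and makes (**EF**) exact. The state network (**SN**) of Sections 2.2–2.3 makes it strong.

Until Theorem 2.1 we consider one machine and omit the index $k$. We number the jobs so that $p_1/w_1\le\dots\le p_n/w_n$ and write

$$S_j=\sum_{i\le j}p_iy_i,\qquad W_j=\sum_{i>j}w_iy_i.$$

For binary $y$, the cost of the machine is $f(y)=\sum_jw_jy_jS_j$. For $y\in[0,1]^n$, the envelope $\check f(y)$ is the least expected cost of a random binary vector with mean $y$. By LP duality,

$$\check f(y)=\max_{\gamma\in\mathbb R^n}\{\gamma\cdot y+z(\gamma)\},\qquad\text{where}\quad z(\gamma)=\min_{y'\in\{0,1\}^n}\{f(y')-\gamma\cdot y'\}\le0.\tag{1}$$

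### 2.1 Compressing (TR−A)

Put $\rho_j=w_j/p_j$ and $\rho_{n+1}=0$. For an integer horizon $H$, the model (**TR**−**A**) charges the machine

$$\min\Big\{\sum_{j=1}^n\sum_{t=1}^H\rho_j\Big(t+\frac{p_j-1}2\Big)x_{jt}\ :\ \sum_tx_{jt}=p_jy_j\ \ \forall j,\quad\sum_jx_{jt}\le1\ \ \forall t,\quad x\ge0\Big\}.\tag{2}$$

To remove the time index we use a logarithmic-size description of the integer points on a parabola. It is due to Bogomolov et al. (2015) and rests on the reflection relations of Kaibel and Pashkovich (2013). We include a proof of the form we need.

**Lemma 2.1** *Let $\mathcal C_\ell$ be the cone generated by $(1,q,q^2)$, $q=0,1,\dots,2^\ell$. Then $(\lambda,q_\ell,s)\in\mathcal C_\ell$ if and only if there are real numbers $q_0,\dots,q_{\ell-1}$ with*

$$0\le q_0\le\lambda,\qquad q_{t-1}\le q_t\le2^t\lambda-q_{t-1}\quad(t=1,\dots,\ell),\qquad s=2^\ell q_\ell-\sum_{t<\ell}2^tq_t.$$

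*Proof.* If $\lambda=0$, all variables vanish, so by homogeneity we may take $\lambda=1$. Let $\Pi_t$ be the convex hull of the points $(q,q(2^t-q))$, $q=0,\dots,2^t$. Then $\Pi_0=[0,1]\times\{0\}$. The map $(q,v)\mapsto(q,v+2^{t-1}q)$ takes the generators of $\Pi_{t-1}$ to those of $\Pi_t$ with $q\le2^{t-1}$. The other generators of $\Pi_t$ are their mirror images under $q\mapsto2^t-q$. Hence

$$\Pi_t=\{(q',v+2^{t-1}q):(q,v)\in\Pi_{t-1},\ q\le q'\le2^t-q\}.$$

Indeed, the right side is convex and contains all generators, and each of its points lies between a point of $\Pi_t$ and its mirror image. The lemma follows by induction, since $(1,q,s)\in\mathcal C_\ell$ exactly when $(q,2^\ell q-s)\in\Pi_\ell$. □

Since $\sum_jp_j\le2^L$, we may define the following system of size $O(nL)$, with $S_0=0$:

$$
(\mathbf{TC})\qquad
\begin{aligned}
&S_j=S_{j-1}+p_jy_j,\qquad(1,S_j,s_j)\in\mathcal C_L,\qquad j=1,\dots,n,\\
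&\eta\ge\frac12\sum_jw_jp_jy_j+\frac12\sum_j(\rho_j-\rho_{j+1})s_j.
\end{aligned}
$$

For $y\in[0,1]^n$, let $f^{\mathrm{TR}}(y)$ be the least $\eta$ permitted by (**TC**).

**Proposition 2.1** *Problem (2) is feasible exactly when $S_n\le H$, and its value is then $f^{\mathrm{TR}}(y)$. For binary $y$, we have $f^{\mathrm{TR}}(y)=f(y)$.*

*Proof.* Let $Q(s)$ interpolate $s^2/2$ linearly between consecutive integers. By the definition of $\mathcal C_L$,

$$f^{\mathrm{TR}}(y)=\frac12\sum_jw_jp_jy_j+\sum_j(\rho_j-\rho_{j+1})Q(S_j).\tag{3}$$

The feasibility claim is clear. The objective of (2) equals

$$\frac12\sum_jw_jp_jy_j+\sum_j(\rho_j-\rho_{j+1})\sum_t\Big(t-\frac12\Big)\sum_{i\le j}x_{it}.$$

The first $j$ jobs have volume $S_j$ and each period has capacity one, so the $j$th sum over $t$ is at least $Q(S_j)$. Filling the periods in WSPT order attains all these bounds at once. For binary $y$, each $S_j$ is an integer, and summation by parts turns the last sum in (3) into

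$$\frac12\sum_j\rho_j(S_j^2-S_{j-1}^2)=\sum_jw_jy_j\Big(S_j-\frac{p_j}2\Big).\qquad\square$$

The horizon of (**TR**−**A**) thus amounts to the $m$ load constraints $\sum_jp_{jk}y_{jk}\le H$, which can be appended to (**EF**) if desired. Replacing $Q(s)$ in (3) by its minorant $s^2/2$ gives the objective of Skutella (2001).

The bound (3) can be weak. Take one job of weight one and length $m$ on $m$ identical machines. Splitting it evenly costs $(m+1)/2$ in (**TR**−**A**), whereas the optimum and the configuration bound are both $m$.

### 2.2 A Recursion with Smooth Dual Solutions

Let $T$ be the smallest positive integer with $2^T\ge2^{15}LT/\sqrt\varepsilon$, and put $K=128T$ and $N=2^{T-2}$. Then

$$T=O(L),\qquad N\ge64LK/\sqrt\varepsilon,\qquad N=O(L^2/\sqrt\varepsilon).\tag{4}$$

The *ladder* $\alpha_0<\dots<\alpha_R$ consists of the numbers $2^a(1+i/K)$ in $[2^{-L},2^L]$, where $a\in\mathbb Z$ and $i\in\{0,\dots,K-1\}$. Thus $R=2LK$, every ratio $p_j/w_j$ lies strictly between $\alpha_0$ and $\alpha_R$, and consecutive ladder values $\alpha<\alpha'$ satisfy

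$$\frac{\alpha}{2K}\le\alpha'-\alpha\le\frac\alpha K.\tag{5}$$

We merge the jobs and the ladder into one fixed sequence of *stages* $(j,\alpha)$, from $(0,\alpha_0)$ to $(n,\alpha_R)$. If $j<n$ and $p_{j+1}/w_{j+1}\le\alpha$, a *job step* leads from $(j,\alpha)$ to $(j+1,\alpha)$. Otherwise a *ladder step* leads to $(j,\alpha')$, where $\alpha'$ is the next ladder value. At every stage,

$$p_i/w_i\le\alpha\quad\text{for }i\le j,\qquad p_i/w_i\ge\alpha/2\quad\text{for }i>j.\tag{6}$$

The *state* of a binary vector $y$ at stage $(j,\alpha)$ is

$$u=S_j-\alpha W_j.$$

We attach charges to the sequence of states as follows.

- Starting in state $u$ costs $u^2/(2\alpha_0)$.
- If $y_j=0$, the step of job $j$ leaves the state unchanged and is free. If $y_j=1$, it moves the state from $u$ to $u+p_j+\alpha w_j$ and costs $c_j(u)=w_j(u+p_j+\alpha w_j/2)$.
- A ladder step that moves the state from $u$ to $u'$ costs $(u'-u)^2/(2(\alpha'-\alpha))$.

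**Lemma 2.2** *The charges of a binary vector $y$ add up to $f(y)$. Its state at stage $(j,\alpha)$ satisfies $|u|\le2\sqrt{\alpha f(y)}$.*

*Proof.* The initial charge is $\alpha_0W_0^2/2$. The step of job $j$ costs $w_jy_jS_j+\alpha(W_j^2-W_{j-1}^2)/2$, and a ladder step costs $(\alpha'-\alpha)W_j^2/2$. The total up to stage $(j,\alpha)$ is therefore $\sum_{i\le j}w_iy_iS_i+\alpha W_j^2/2$. The first claim follows from $W_n=0$. By (6),

$$S_j^2\le2\sum_{i\le j}p_iy_iS_i\le2\alpha f(y),\qquad W_j^2\le2\sum_{j<i\le l}w_iw_ly_iy_l\le\frac4\alpha\sum_{i\le l}p_iw_ly_iy_l=\frac4\alpha f(y).$$

Both $S_j$ and $\alpha W_j$ thus lie in $[0,2\sqrt{\alpha f(y)}]$. □

We next construct dual solutions. The construction is an instance of the smoothing of Moreau (1965), and the state $S_j-\alpha W_j$ corresponds to the parametrization of a monotone graph by Minty (1962).

**Lemma 2.3** *For every $\gamma\in\mathbb R^n$ there are convex functions $M_{j,\alpha}:\mathbb R\to\mathbb R$ with $(1/\alpha)$-Lipschitz derivatives such that, for all real $u,u'$ and for every job step and ladder step,*

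$$M_{0,\alpha_0}(u)=\frac{u^2}{2\alpha_0},\qquad M_{n,\alpha_R}(u)\ge z(\gamma),\tag{7}$$

$$M_{j,\alpha}(u)\le M_{j-1,\alpha}(u),\qquad M_{j,\alpha}(u+p_j+\alpha w_j)\le M_{j-1,\alpha}(u)+c_j(u)-\gamma_j,\tag{8}$$

$$M_{j,\alpha'}(u')\le M_{j,\alpha}(u)+\frac{(u'-u)^2}{2(\alpha'-\alpha)}.\tag{9}$$

*Proof.* Define

$$U_j(W)=\min_{y\in\{0,1\}^j}\Big\{\sum_{i\le j}y_i(w_iS_i-\gamma_i)+WS_j\Big\},\qquad M_{j,\alpha}(u)=\max_{W\in\mathbb R}\Big\{U_j(W)-uW-\frac\alpha2W^2\Big\}.$$

The function $U_j$ is concave. Hence $M_{j,\alpha}(u)$ is the conjugate of an $\alpha$-strongly convex function, evaluated at $-u$. It is therefore convex with a $(1/\alpha)$-Lipschitz derivative. The relations (7) follow from $U_0=0$ and $U_n(0)=z(\gamma)$.

Setting $y_j=0$ gives $U_j\le U_{j-1}$, and with it the first inequality in (8). Setting $y_j=1$ gives $U_j(W)\le U_{j-1}(W')+p_jW'-\gamma_j$, where $W'=W+w_j$. Consequently,

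$$U_j(W)-(u+p_j+\alpha w_j)W-\frac\alpha2W^2\le U_{j-1}(W')-uW'-\frac\alpha2W'^2+c_j(u)-\gamma_j.$$

Maximizing over $W$ proves the second inequality. Finally, (9) follows from

$$(u-u')W-\frac{\alpha'-\alpha}2W^2\le\frac{(u'-u)^2}{2(\alpha'-\alpha)}.\qquad\square$$

### 2.3 Discretizing the Recursion

We represent a state by a distribution on a grid indexed by $I=\{-N,\dots,N\}$. For $\mu\in\mathbb R^I$ and a function $h$, write $\langle h,\mu\rangle=\sum_ih(i)\mu_i$ and $|\mu|=\sum_i\mu_i$. Unit vectors are denoted by $\mathbf e_i$.

A ladder step is a transportation problem with quadratic costs. Its direct formulation has order $N^2$ variables, which would bring back a factor $1/\varepsilon$. The next lemma, proved in Appendix A, gives a much smaller relaxation that loses nothing against smooth dual solutions.

**Lemma 2.4** *There is a polyhedral cone $\mathcal T\subseteq\mathbb R_+^I\times\mathbb R_+^I\times\mathbb R$ with an explicit extended formulation of size $O(NT^3)$ and the following properties.*

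*(a) $(\mathbf e_i,\mathbf e_{i'},(i'-i)^2/2)\in\mathcal T$ for all $i,i'\in I$.*

*(b) Let $h:\mathbb R\to\mathbb R$ be convex with a $(1/K)$-Lipschitz derivative, and let $\tilde h(x)=\min_{D\in\mathbb R}\{h(x-D)+D^2/2\}$. Every $(\mu,\nu,\tau)\in\mathcal T$ satisfies $|\mu|=|\nu|$ and $\langle\tilde h,\nu\rangle\le\langle h,\mu\rangle+\tau$.*

Fix a cost scale $F\in\{1,4,\dots,4^L\}$ and put $\beta=256F/N^2$. Let $\Delta_\alpha$ be the largest number $2^a$, $a\in\mathbb Z$, with $\Delta_\alpha^2\le\alpha\beta$. This definition, (4), and $R=2LK$ give

$$\Delta_\alpha>8\sqrt{\alpha F}/N,\qquad\beta LRK\le\varepsilon F/8.\tag{10}$$

The system $(\mathbf{SN}_F)$ has one vector of variables in $\mathbb R^I_+$ for each stage $(j,\alpha)$. Its $i$th entry is the mass at state $i\Delta_\alpha$. In the description of a step, $\mu$ and $\mu'$ denote the vectors before and after it.

*Start.* The first vector $\mu$ has mass $\lambda^F=|\mu|$ and is charged $\sum_i\mu_i(i\Delta_{\alpha_0})^2/(2\alpha_0)$.

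*Step of job $j$.* Let $\sigma=(p_j+\alpha w_j)/\Delta_\alpha$, which need not be an integer. Introduce a vector $\mu^\circ\in\mathbb R_+^I$ for the mass that skips the job. For each $a\in I$, introduce nonnegative vectors $\varphi^a$ and $\psi^a$ supported on $\{i\in I:|i-a|\le L\}$ and $\{i\in I:|i-a-\sigma|\le L\}$, respectively. Impose

$$\mu=\mu^\circ+\sum_a\varphi^a,\qquad\mu'=\mu^\circ+\sum_a\psi^a,\qquad y_j^F=\sum_a|\varphi^a|,\tag{11}$$

$$\sum_i\varphi_i^a(i-a)^r=\sum_i\psi_i^a(i-a-\sigma)^r,\qquad a\in I,\ r=0,\dots,L.\tag{12}$$

The step is charged $\sum_a\sum_i\varphi^a_i\,c_j(i\Delta_\alpha)$. The equations (12) say that no polynomial of degree at most $L$ distinguishes $\psi^a$ from the translate of $\varphi^a$ by $\sigma$.

*Ladder step.* Let $\chi=\Delta_{\alpha'}/\Delta_\alpha\in\{1,2\}$, and require $\mu'_i=0$ whenever $\chi i\notin I$. Let $\nu\in\mathbb R^I$ have the entries $\nu_{\chi i}=\mu'_i$ and zeros elsewhere. Impose $(\mu,\nu,\tau)\in\mathcal T$. The step is charged $\tau\Delta_\alpha^2/(\alpha'-\alpha)$.

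Let $c^F$ be the sum of all charges in $(\mathbf{SN}_F)$. All constraints are homogeneous, so the scales can be combined as in disjunctive programming (Balas, 1998). The system (**SN**) consists of all systems $(\mathbf{SN}_F)$ together with

$$y=\sum_Fy^F,\qquad\sum_F\lambda^F\le1,\qquad\eta\ge(1-\varepsilon)\sum_F\Big(c^F+\frac{\varepsilon F}8\lambda^F\Big).\tag{13}$$

### 2.4 Exactness and Strength of (EF)

We must show that (**SN**) admits every schedule at its true cost and that it cannot charge much less than the convex envelope. For the first task we spread each state over the grid by a B-spline. Let $B$ be the density of the sum of $L+1$ independent uniform variables on $[-\frac12,\frac12]$. For $\xi\in\mathbb R$, put $B_\xi(i)=B(i-\xi)$. The following property is classical (Schoenberg, 1946).

**Lemma 2.5** *For all real $\xi$ and $r=0,\dots,L$, we have $\sum_{i\in\mathbb Z}B_\xi(i)(i-\xi)^r=\int B(t)t^r\,dt$. In particular, $B_\xi$ is a probability distribution on $\mathbb Z$ with mean $\xi$ and variance $(L+1)/12$.*

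*Proof.* The left side is a continuous function of $\xi$ with period one. Up to constant factors, its Fourier coefficients are the values at the multiples of $2\pi$ of the $r$th derivative of the characteristic function $\big(\sin(x/2)/(x/2)\big)^{L+1}$ of $B$. This function has a zero of order $L+1$ at each nonzero multiple. The left side is therefore constant and equals its average, which is the right side. □

**Proposition 2.2** *For every binary $y$, the pair $(y,f(y))$ extends to a solution of* (**SN**).

*Proof.* For $y=0$, set all variables to zero. Otherwise choose $F$ with $F/4<f(y)\le F$, which is possible because $1\le f(y)\le n^2p_{\max}w_{\max}\le4^L$. Set the variables of all other scales to zero.

At a stage where $y$ has state $u$, use the vector $B_\xi$ with $\xi=u/\Delta_\alpha$. Lemma 2.2 and (10) give $|\xi|<N/4$. Since $L\le N/4$, the support of $B_\xi$ lies in $[-N/2,N/2]$.

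At the step of a job with $y_j=0$, put $\mu^\circ=B_\xi$. If $y_j=1$, let $a$ be an integer nearest to $\xi$, and put $\varphi^a=B_\xi$ and $\psi^a=B_{\xi+\sigma}$. In both cases the other auxiliary vectors are zero. The support conditions hold because $(L+1)/2+1/2\le L$. By Lemma 2.5, both sides of (12) equal $\int B(t)(t+\xi-a)^r\,dt$. As $c_j$ is affine, the charge is exactly that of Section 2.2.

At a ladder step, couple the two distributions independently. By Lemma 2.4(a) and convexity, this gives a point of $\mathcal T$. Its charge exceeds that of Section 2.2 by

$$\frac{\Delta_\alpha^2+\Delta_{\alpha'}^2}{2(\alpha'-\alpha)}\cdot\frac{L+1}{12}\le\frac{\beta K(L+1)}4,$$

where we used (5) and $\alpha'\le2\alpha$. The excess at the start is at most $\beta(L+1)/24$. The total excess is thus at most $\beta LRK\le\varepsilon F/8$.

We have $y^F=y$ and $\lambda^F=1$, and Lemma 2.2 yields

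$$c^F+\varepsilon F/8\le f(y)+\varepsilon F/4\le(1+\varepsilon)f(y).$$

Hence $\eta=f(y)$ satisfies (13). □

**Proposition 2.3** *Every solution of* (**SN**) *satisfies $\eta\ge(1-\varepsilon)\check f(y)$.*

*Proof.* Fix $\gamma\in\mathbb R^n$ and a scale $F$. All stage vectors have the same mass $\lambda=\lambda^F$, by (11), by (12) with $r=0$, and by Lemma 2.4(b).

For each stage $(j,\alpha)$, let $G(\xi)=M_{j,\alpha}(\xi\Delta_\alpha)$. This function is convex with a $\beta$-Lipschitz derivative. Let $X$ be the sum of $L-1$ independent uniform variables on $[-6,6]$, and put $A(\xi)=\mathbb E\,G(\xi+X)$. Since $\mathbb EX=0$ and $\mathbb EX^2=12(L-1)$,

$$G\le A\le G+6\beta L.\tag{14}$$

Averaging a function $h$ over a window of length $12$ produces a function with derivative $(h(\xi+6)-h(\xi-6))/12$. Each averaging therefore adds one derivative and divides the Lipschitz constant of the highest derivative by $6$. It follows that the $L$th derivative of $A$ is $6^{1-L}\beta$-Lipschitz. Within distance $L$ of any point, $A$ differs from its Taylor polynomial of degree $L$ at that point by at most

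$$6^{1-L}\beta\,\frac{L^{L+1}}{(L+1)!}\le6\beta\,(e/6)^L\le6\beta\,2^{-L}\le\frac{3\beta}n.\tag{15}$$

We follow the quantity $\langle A,\mu\rangle$ through the stages. The functions after a step are denoted by $G^+$ and $A^+$.

At the start, (7) and (14) show that $\langle A,\mu\rangle$ is at most the initial charge plus $6\beta L\lambda$.

Consider the step of job $j$. The inequalities (8) survive the averaging because $c_j$ is affine and $\mathbb EX=0$. Thus

$$A^+(\xi)\le A(\xi),\qquad A^+(\xi+\sigma)\le A(\xi)+c_j(\xi\Delta_\alpha)-\gamma_j.$$

Apply (12) to the Taylor polynomial of $A^+$ at $a+\sigma$, and use (15) on both sides. This gives

$$\langle A^+,\psi^a\rangle\le\sum_i\varphi_i^aA^+(i+\sigma)+\frac{6\beta}n|\varphi^a|.$$

Summing over $a$ and using (11), we obtain

$$\langle A^+,\mu'\rangle\le\langle A,\mu\rangle+(\text{charge of the step})-\gamma_jy_j^F+6\beta\lambda/n.$$

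Consider a ladder step, and let $h=(\alpha'-\alpha)\Delta_\alpha^{-2}G$. By Lemma 2.3 and (5), the derivative of $h$ is $(1/K)$-Lipschitz. By (9), $(\alpha'-\alpha)\Delta_\alpha^{-2}G^+(i)\le\tilde h(\chi i)$. Lemma 2.4(b) and (14) now give

$$\langle A^+,\mu'\rangle\le\langle A,\mu\rangle+(\text{charge of the step})+6\beta L\lambda.$$

At the last stage, $\langle A,\mu\rangle\ge\lambda z(\gamma)$ by (7) and (14). The errors add up to $6\beta\lambda(L(R+1)+1)\le\beta\lambda LRK\le\varepsilon F\lambda/8$. Therefore

$$c^F+\frac{\varepsilon F}8\lambda^F\ge\gamma\cdot y^F+\lambda^Fz(\gamma).$$

Sum over $F$. Since $z(\gamma)\le0$ and $\sum_F\lambda^F\le1$, we get $\eta\ge(1-\varepsilon)(\gamma\cdot y+z(\gamma))$. The claim follows from (1). □

**Theorem 2.1** *For every instance of Rm-TWCT with positive integer data and every $\varepsilon\in(0,1)$,* (**EF**) *is an exact formulation whose only integer variables are the $nm$ assignment variables. It has size*

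$$O\big(m(nL^5+L^8)/\sqrt\varepsilon\big)$$

*and rational coefficients of $O(L^2)$ bits. In its LP relaxation, the least value $g_k(y_k)$ of $\eta_k$ permitted by the systems of machine $k$ satisfies*

$$\max\big\{f_k^{\mathrm{TR}}(y_k),\ (1-\varepsilon)\check f_k(y_k)\big\}\le g_k(y_k)\le\check f_k(y_k)\qquad\text{for all }y_k\in[0,1]^n.\tag{16}$$

*Proof.* The lower bound in (16) follows from the definition of $f_k^{\mathrm{TR}}$ and Proposition 2.3. For binary $y_k$, Propositions 2.1 and 2.2 give $g_k(y_k)=f_k(y_k)$. Every assignment is thus feasible and is charged the cost of its WSPT schedule, so (**EF**) is exact. Taking convex combinations of these solutions proves the upper bound in (16).

A job step has size $O(NL^2)$, and each of the $R=O(L^2)$ ladder steps has size $O(NL^3)$. There are $L+1$ scales. By (4), the system (**SN**) has size $O((nL^5+L^8)/\sqrt\varepsilon)$, which dominates the size of (**TC**). All coefficients have $O(L)$ bits, except for the powers in (12), which have $O(L^2)$ bits. □

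Because (16) holds pointwise, it is unaffected by restrictions on the assignments.

**Corollary 2.1** *Suppose that the same linear constraints on $y$ are added to the LP relaxation of* (**EF**) *and to the configuration LP. Then either both are infeasible, or the value of the former lies between $1-\varepsilon$ and $1$ times the value of the latter.*

*Proof.* Sum (16) over the machines and minimize over the feasible fractional assignments. □

Rounding results for the configuration LP also carry over. Tong and Xu (2026), refining the computer-assisted analysis of Li (2025), show that any solution of the configuration LP can be rounded to a schedule whose expected cost is at most $1.3168$ times its value. Without side constraints, the optimum is therefore at most $1.3168/(1-\varepsilon)$ times the LP value of (**EF**). For (**TR**−**A**), this ratio tends to $2$ in the example of Section 2.1.

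## 3. A Lower Bound on the Size of Strong Formulations

We now show that the exponent $1/2$ in Theorem 2.1 is optimal. The bound applies to arbitrary linear models, including those that couple the machines or discard suboptimal assignments.

Consider two identical machines and $w_j=p_j$. Let $y$ indicate the jobs on the first machine, and put $S(y)=\sum_jp_jy_j$ and $P=\sum_jp_j$. For binary $y$ we have $f(y)=\frac12S(y)^2+\frac12\sum_jp_j^2y_j$. The total cost is therefore

$$Z(y)=f(y)+f(\mathbf 1-y)=\Big(S(y)-\frac P2\Big)^2+Z^*\le P^2,\qquad Z^*=\frac{P^2}4+\frac12\sum_jp_j^2.\tag{17}$$

The difference $f(\mathbf 1-y)-f(y)$ is affine on $\{0,1\}^n$. Hence the configuration bound $\check f(y)+\check f(\mathbf 1-y)$ equals the convex envelope $\check Z(y)$ of $Z$.

Fix an integer $\kappa\ge3$ and let $q$ be a large integer. Constants in this section may depend on $\kappa$. For a binary array $a=(a_{is})$, with $1\le i\le\kappa$ and $0\le s<q$, and for $x\in\{0,\dots,q-1\}^\kappa$, write $a(x)=(a_{1x_1},\dots,a_{\kappa x_\kappa})$. Let $|a(x)|$ be its number of ones.

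Our first lemma embeds the matrix $(1-|a(x)|)^2$ in a scheduling instance. This is a submatrix of the slack matrix studied by Fiorini et al. (2015). The encoding by digits and the use of squares to test consistency are in the spirit of Abboud et al. (2014).

**Lemma 3.1** *There is an instance of the above form with $n=O(q^2)$, $P=O(q^{\kappa+2})$, and optimal value $Z^*$, together with optimal assignments $y^x$ and affine functions $\ell_a$, such that $\ell_a\le Z$ on $\{0,1\}^n$ and*

$$Z^*-\ell_a(y^x)=\frac{(1-|a(x)|)^2}{\kappa^3q^3}\qquad\text{for all }a\text{ and }x.$$

*Proof.* A *group* is a subset of $\{1,\dots,\kappa\}$ with one or two elements. Number the groups $0,\dots,\Gamma-1$. For each group, create one job for each way of giving its elements values in $\{0,\dots,q-1\}$.

Put $D=\kappa q$. The job of group $\{i\}$ with value $s$ has the *code* $(\kappa-1)(q-s)D^{i-1}$. The job of group $\{i,i'\}$ with values $s,s'$ has the code $sD^{i-1}+s'D^{i'-1}$. All codes lie in $[0,D^\kappa)$. With $E=\Gamma D^\kappa$ and $E'=E(\Gamma+1)^\Gamma$, a job of group number $g$ has length

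$$E'+E(\Gamma+1)^g+\text{its code}.$$

Suppose that a set contains one job from each group. Let $x_i$ be the value of $i$ in the job of $\{i\}$, and let $s_{ii'}$ be the value of $i$ in the job of $\{i,i'\}$. The codes of the set add up to

$$\sum_iD^{i-1}\Big((\kappa-1)q+\sum_{i'\ne i}(s_{ii'}-x_i)\Big).\tag{18}$$

For each $x$, let $J^x$ be the set with $s_{ii'}=x_i$ for all $i\ne i'$. All sets $J^x$ have the same total length, which we call $P^*$.

Conversely, consider any set of total length $P^*$. The excesses over $E'$ of at most $\Gamma$ job lengths add up to less than $E'$, so the set has exactly $\Gamma$ jobs. Their codes add up to less than $E$. Comparing digits in base $\Gamma+1$ then shows that the set has one job from each group. Its codes must have the same sum as those of the sets $J^x$. Each inner sum in (18) has absolute value less than $D$, and therefore

$$\sum_{i'\ne i}(s_{ii'}-x_i)=0,\qquad i=1,\dots,\kappa.\tag{19}$$

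Define two affine functions of $y$, where $s$ and $s'$ denote the values of the job in question and $i,i'$ the elements of its group:

$$V(y)=\sum_{\text{pair jobs }j}(s^2+s'^2)y_j-(\kappa-1)\sum_{\text{singleton jobs }j}s^2y_j,$$

$$V_a(y)=1-\sum_{\text{singleton jobs }j}a_{is}y_j+2\sum_{\text{pair jobs }j}a_{is}a_{i's'}y_j.$$

On a set of length $P^*$, we have $V_a\ge1-\kappa$, and (19) gives $V=\sum_i\sum_{i'\ne i}(s_{ii'}-x_i)^2$. Either $V\ge1$, or the set is $J^x$ and $V_a=(1-|a(x)|)^2$. In both cases $\kappa V+V_a\ge0$. On an arbitrary set, only the $\kappa q$ singleton jobs contribute negatively, so $\kappa V+V_a\ge-\kappa^3q^3$.

Let $P'$ be the total length of the jobs created so far. The $q$ sets $J^{(s,\dots,s)}$ are disjoint, so $P'>2P^*$. Add a job $0$ of length $p_0=P'-2P^*$. Then $P/2=P^*+p_0$, and by (17) the indicator vector $y^x$ of $J^x\cup\{0\}$ is optimal with cost $Z^*$. Put

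$$\ell_a(y)=Z^*-(1-y_0)-\frac{\kappa V(y)+V_a(y)}{\kappa^3q^3}.$$

If $y_0=0$ or $S(y)\ne P/2$, then $(S(y)-P/2)^2+(1-y_0)\ge1$, which gives $\ell_a(y)\le Z(y)$. Otherwise the selected jobs other than $0$ have total length $P^*$, and again $\ell_a(y)\le Z(y)$. The value at $y^x$ and the bounds on $n$ and $P$ follow from the construction. □

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. Bounds for matrices indexed in this way by arrays and pointers go back to Chan et al. (2016). We need the sharp exponent of $q$. Appendix B obtains it by a sunflower argument, a tool used for lifting theorems by Lovett et al. (2022).

**Lemma 3.2** *For fixed $\kappa$, the matrix $\Lambda(a,x)=(1-|a(x)|)^2+1/(4\kappa)$ has nonnegative rank $\Omega((q/\log q)^\kappa)$.*

**Theorem 3.1** *For every $\delta>0$ and all sufficiently small $\varepsilon>0$, there is an instance with two identical machines, $w_j=p_j$, $n\le\varepsilon^{-\delta}$, and $P\le\varepsilon^{-1/2}$ with the following property. Let $\mathcal P$ be a polyhedron in the variables $y$, $\eta$, and any auxiliary variables, such that*

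*(i) every optimal assignment $y$ extends to a point of $\mathcal P$ at which $\eta$ is the optimal value;*

*(ii) every point of $\mathcal P$ with $y\in[0,1]^n$ satisfies $\eta\ge(1-\varepsilon)\big(\check f(y)+\check f(\mathbf 1-y)\big)$.*

*Then every description of $\mathcal P$ has at least $\varepsilon^{-1/2+\delta}$ inequalities.*

*Proof.* We use the factorization argument of Yannakakis (1991), in its version for approximations (Braun et al., 2015). Choose $\kappa\ge3$ with $5/(2\kappa+8)\le\delta$, put $q=\lfloor\varepsilon^{-1/(2\kappa+8)}\rfloor$, and take the instance of Lemma 3.1. For small $\varepsilon$,

$$n\le q^3\le\varepsilon^{-\delta},\qquad P\le q^{\kappa+3}\le\varepsilon^{-1/2},\qquad\varepsilon P^2\le\frac1{4\kappa^4q^3},$$

where the last inequality holds because $\varepsilon P^2=O(q^{-4})$.

Suppose that $\mathcal P$ is described by $r$ inequalities and any number of equations, and add the $2n$ bounds $0\le y\le\mathbf 1$. Since $\ell_a\le\check Z\le P^2$ on the cube, (ii) shows that

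$$\eta-\ell_a(y)+\frac1{4\kappa^4q^3}\ge0$$

holds on the resulting polyhedron. By Farkas' lemma, the left side agrees on this polyhedron with a nonnegative combination of the $r+2n$ slacks and the constant $1$. The coefficients depend only on $a$. At the point that (i) provides for $y^x$, the left side equals $\Lambda(a,x)/(\kappa^3q^3)$, and the slacks depend only on $x$. Hence $\Lambda$ has nonnegative rank at most $r+2n+1$. By Lemma 3.2 and $n=O(q^2)$, for small $\varepsilon$ we obtain

$$r\ge(q+1)^{\kappa-1}\ge\varepsilon^{-(\kappa-1)/(2\kappa+8)}\ge\varepsilon^{-1/2+\delta}.\qquad\square$$

On these instances $L=O(\log(1/\varepsilon))$. Since $\delta$ is arbitrary, the size in Theorem 2.1 cannot be replaced by $\operatorname{poly}(m,n,L)\,\varepsilon^{-b}$ for any $b<1/2$. Moreover, a model that attains the configuration bound exactly at every fractional assignment satisfies (i) and (ii) for every $\varepsilon$. For $\delta<1/2$, it therefore needs at least $P^{1-2\delta}$ inequalities on these instances. The linear dependence on $P$ of the dynamic programming network in Section 1 is thus essentially unavoidable.

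## 4. Conclusions and Future Research

We have shown that *Rm-TWCT* has an exact formulation of size $mn/\sqrt\varepsilon$, up to logarithmic factors, whose relaxation dominates the transportation cost of (**TR**−**A**) and is everywhere within a factor $1-\varepsilon$ of the configuration bound. The factor $mn$ is the number of assignment variables, and the exponent of $1/\varepsilon$ is optimal in the sense of Theorem 3.1. We have not shown that the product of the two factors is necessary, and the best joint dependence on $n$ and $\varepsilon$ remains open.

Our results are theoretical. The constants and the power of $L$ are large, and we make no claim about computational performance. It would be useful to learn whether a coarse version of (**SN**) yields effective cuts in a Benders decomposition such as that of Bülbül and Şen (2017).

## Appendix A. Proof of Lemma 2.4

The cone is a flow model in which the displacement $i'-i$ is revealed one binary digit at a time, from the most significant to the least. A node records the current position and the residue modulo $K$ of the number $q$ formed by the digits revealed so far. The flow carries the first two moments of $q$.

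*Construction.* The nodes are the integer triples $(t,x,r)$ with $0\le t\le T$, $-5N\le x\le N$, and $0\le r<K$. Let $\mathcal D_r$ be the cone generated by the vectors $(1,q,q^2)$ with $q=r+Kl$, $l\in\mathbb Z$, $|l|\le2^T$. It is a linear image of $\mathcal C_{T+1}$, so it has a formulation of size $O(T)$ by Lemma 2.1. Flows are vectors in $\mathbb R^3$, and there are three kinds of arcs.

- For $i\in I$ and $q\in\{-1,0\}$, an *entry arc* delivers a nonnegative multiple of $(1,q,q^2)$ to the node $(T,\,i+2^Tq,\,q\bmod K)$. The two multipliers for $i$ add up to $\mu_i$.
- For $b\in\{0,1\}$, an *inner arc* joins $(t+1,x,r)$ to $(t,\,x+2^tb,\,(2r+b)\bmod K)$ whenever both are nodes. It removes a vector of $\mathcal D_r$ from its tail. It delivers to its head the image of this vector under the linear map that takes $(1,q,q^2)$ to $(1,\,2q+b,\,(2q+b)^2)$ for all $q$.
- For $i'\in I$ and each $r$, an *exit arc* removes a vector of $\mathcal D_r$ from $(0,i',r)$. For each $i'$, the first coordinates of these vectors add up to $\nu_{i'}$. The third coordinates over all exit arcs add up to $2\tau$.

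At every node, the delivered vectors and the removed vectors must have the same sum. Let $\mathcal T$ be the set of triples $(\mu,\nu,\tau)$ that arise in this way. There are $O(TNK)$ arcs, so the size is $O(NT^3)$. Conservation of the first coordinate gives $|\mu|=|\nu|$.

*Proof of (a).* Put $q_t=\lfloor(i'-i)/2^t\rfloor$ and $x_t=i+2^tq_t$. Since $2^T=4N$, we have $q_T\in\{-1,0\}$, $|q_t|\le2^T$, and $-5N\le i'-2^t<x_t\le i'$. Moreover, $q_t-2q_{t+1}\in\{0,1\}$. The nodes $(t,x_t,q_t\bmod K)$ therefore form a path from an entry arc for $i$ to an exit arc for $i'$. Sending the vector $(1,q_t,q_t^2)$ through the node at level $t$ gives $\tau=q_0^2/2=(i'-i)^2/2$.

*Proof of (b).* We construct node potentials that are quadratic in $q$. Let $D(x)$ be the minimizer in the definition of $\tilde h(x)$. It satisfies $D(x)=h'(x-D(x))$. Thus $x=v+h'(v)$ with $v=x-D(x)$, and both $v$ and $h'(v)$ are nondecreasing in $x$. It follows that $D$ is nondecreasing and $1$-Lipschitz.

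For a node $(t,x,r)$ and an integer $q\equiv r\pmod K$, define

$$o=x-2^tq,\qquad e=2^tq-D(x),\qquad d=\max\{|e|-2^t,0\}.$$

Along an inner arc from level $t+1$ to level $t$, where $q$ becomes $2q+b$, the origin $o$ is unchanged. The number $e$ changes by $2^tb-D(x+2^tb)+D(x)\in[0,2^t]$. Hence

$$d_{\text{tail}}\le d_{\text{head}}.\tag{20}$$

Put $\theta=16/K=1/(8T)$ and $\zeta_t=(2(T-t)+1)\theta$, so that $\zeta_t+\theta\le1/2$ for all $t$. We claim that for every node $(t,x,r)$ there is a polynomial $\Phi$ of degree at most two with

$$\big|\Phi(q)-h(o)+\zeta_td^2\big|\le\theta d^2\qquad\text{for all integers }q\equiv r\pmod K.\tag{21}$$

Let $\hat q$ minimize $|e|$ in this residue class, and let $\hat o,\hat e,\hat d$ be the corresponding values. Set

$$\Phi(q)=h(\hat o)+h'(\hat o)(o-\hat o)-\zeta_t\big(e^2-\hat e^2+\hat d^2\big).$$

The left side of (21) vanishes at $\hat q$. For any other $q$ in the class,

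$$K2^t\le|e-\hat e|=|o-\hat o|\le2|e|.$$

In particular, $2^t\le2|e|/K$ and $d\ge|e|/2$. The tangent to $h$ at $\hat o$ differs from $h(o)$ by at most $(o-\hat o)^2/(2K)\le2e^2/K$. Both $e^2-d^2$ and $\hat e^2-\hat d^2$ lie between $0$ and $2^{t+1}|e|\le4e^2/K$. Since $\zeta_t\le1/2$, the left side of (21) is at most $4e^2/K\le16d^2/K=\theta d^2$. This proves the claim.

We now check the three kinds of arcs. On an entry arc for $i$, we have $o=i$ and $\zeta_T=\theta$, so (21) gives

$$\Phi(q)\le h(i).$$

On an inner arc, $\zeta_t-\theta=\zeta_{t+1}+\theta$, so (20) and (21) give

$$\Phi_{\text{head}}(2q+b)\le h(o)-(\zeta_t-\theta)d_{\text{head}}^2\le h(o)-(\zeta_{t+1}+\theta)d_{\text{tail}}^2\le\Phi_{\text{tail}}(q).$$

On an exit arc for $i'$, we have $\Phi(q)\ge h(i'-q)-e^2/2$ with $e=q-D(i')$. The function $q\mapsto h(i'-q)+q^2/2$ is $1$-strongly convex and takes its minimum $\tilde h(i')$ at $D(i')$. Therefore

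$$\Phi(q)+q^2/2\ge\tilde h(i').$$

Each $\Phi$ is a linear functional of $(1,q,q^2)$, so these three inequalities extend linearly to the vectors carried by the arcs. Add them over all arcs. The potentials cancel by conservation at the nodes, and what remains is $\langle\tilde h,\nu\rangle\le\langle h,\mu\rangle+\tau$. □

## Appendix B. Proof of Lemma 3.2

Let $\Lambda(a,x)=\sum_{l=1}^r\varphi_l(a)\psi_l(x)$ with nonnegative factors. We may assume that $r\le q^\kappa$ and $\max_a\varphi_l(a)=1$ for each $l$. Then $\psi_l(x)\le\max\Lambda\le\kappa^2$. Choose $a$ uniformly at random, and for $v\in\{0,1\}^\kappa$ let

$$\bar\varphi_l(x,v)=\mathbb E[\varphi_l(a)\mid a(x)=v].$$

Put $\omega=1/(4\kappa^2q^\kappa)$. Say that $l$ *covers* $x$ if

$$\bar\varphi_l(x,0)>\omega\qquad\text{and}\qquad\bar\varphi_l(x,0)>2\bar\varphi_l(x,\mathbf e_i)\quad\text{for }i=1,\dots,\kappa.$$

Every $x$ is covered by some $l$. Otherwise $\bar\varphi_l(x,0)\le\omega+2\sum_i\bar\varphi_l(x,\mathbf e_i)$ for all $l$. Multiplying by $\psi_l(x)$ and summing over $l$ would give

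$$1+\frac1{4\kappa}\le r\kappa^2\omega+2\kappa\cdot\frac1{4\kappa}\le\frac34.$$

It remains to show that each $l$ covers only $O((\log q)^\kappa)$ vectors. Identify $x$ with the set $\{(i,x_i):1\le i\le\kappa\}$. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called the core. Suppose that $l$ covers a sunflower $x^1,\dots,x^t$ with $t\ge2$. Pick an index $i$ that does not occur in the core, and condition on the event that $a$ vanishes on the core.

The events $a(x^s)=0$ and $a(x^s)=\mathbf e_i$ imply this condition, and they all have the same conditional probability $\varrho\ge2^{-\kappa}$. The variables

$$X_s=2\cdot\mathbb 1[a(x^s)=0]-3\cdot\mathbb 1[a(x^s)=\mathbf e_i],\qquad s=1,\dots,t,$$

are conditionally independent, lie in $[-3,2]$, and have mean $-\varrho$. Because $l$ covers $x^s$,

$$\mathbb E[\varphi_lX_s]=\varrho\big(2\bar\varphi_l(x^s,0)-3\bar\varphi_l(x^s,\mathbf e_i)\big)>\varrho\omega/2.$$

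Since $0\le\varphi_l\le1$, the inequality of Hoeffding (1963) gives

$$\frac{t\varrho\omega}2<\mathbb E\Big[\varphi_l\sum_sX_s\Big]\le2t\,\Pr\Big[\sum_sX_s>0\Big]\le2t\exp\Big(-\frac{2\varrho^2t}{25}\Big).$$

Hence $t<t_0$, where $t_0=\big\lceil\tfrac{25}2\,4^\kappa\ln(2^{\kappa+2}/\omega)\big\rceil=O(\log q)$.

By the theorem of Erdős and Rado (1960), every family of more than $\kappa!\,(t_0-1)^\kappa$ sets of size $\kappa$ contains a sunflower with $t_0$ members. Each $l$ therefore covers at most $\kappa!\,t_0^\kappa$ vectors. All $q^\kappa$ vectors are covered, so

$$r\ge\frac{q^\kappa}{\kappa!\,t_0^\kappa}=\Omega\big((q/\log q)^\kappa\big).\qquad\square$$
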